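\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{babel}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Id}{Id}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A direct proof of the convergence rate of\\ Tempering and Entropic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence rate obtained by Chopin, Crucinio and Korba for entropic mirror descent on the reverse Kullback--Leibler (KL) divergence with varying step sizes. We take the logarithm of the $n$-th iterate and integrate it against that iterate and against the target. The result is an identity from which the rate follows, with its original constant, by dropping two nonnegative terms. The only fact used about the KL divergence is its nonnegativity. We also show that the constant is optimal for every sequence of step sizes.
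\end{abstract}

\section{Introduction}

Many sampling algorithms approach a target distribution $\pi$ through a sequence of intermediate distributions that starts from a tractable $\mu_0$. Annealed importance sampling \citep{neal2001} and sequential Monte Carlo samplers \citep{delmoral2006} commonly use the \emph{tempering} sequence, whose terms are proportional to $\mu_0^{1-\lambda_n}\pi^{\lambda_n}$. A basic question is how far its $n$-th term is from $\pi$.

\citet{chopin2024} answered this question by identifying tempering with entropic mirror descent on $\KL(\cdot|\pi)$. Their main result (Proposition~1 there) bounds $\KL(\mu_n|\pi)$ by an explicit multiple of $\KL(\pi|\mu_0)$, for any target and any step sizes in $(0,1]$. Its proof extends arguments of \citet{lu2018} and \citet{aubin2022}. Relative smoothness, relative strong convexity and the Bregman three-point inequality give a one-step estimate. A weighted induction adds up these estimates, and monotonicity of the objective transfers the result to the last iterate. A further induction bounds the constant.

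In this paper we prove the same result without any of these steps. The constant is a telescoping sum equal to $(1-\lambda_n)/\lambda_n$, so the statement concerns a single geometric mixture and consecutive iterates need not be compared. It then suffices to compute the normalizing constant of this mixture in two ways. Each computation takes one line, and each is known separately. Our contribution is the observation that together they give the whole $n$-step result.

Section~\ref{sec:md} recalls the iteration and states the rate. Section~\ref{sec:identity} presents the identity behind it and shows that the constant is optimal. Section~\ref{sec:related} describes where the ingredients have appeared before. Complete proofs are in the appendices.

\section{Entropic mirror descent}\label{sec:md}

\textbf{Notations.} Let $\cP(\R^d)$ be the set of probability measures on $\R^d$. We identify measures with their densities relative to a $\sigma$-finite measure dominating $\mu_0$ and $\pi$, such as $\mu_0+\pi$ or, when possible, Lebesgue measure. We write $\KL(\nu|\mu)=\int\log(\nu/\mu)\,d\nu$ if $\nu\ll\mu$, and $\KL(\nu|\mu)=+\infty$ otherwise. In the first case, the inequality $\log(\nu/\mu)\ge 1-\mu/\nu$ shows that
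\begin{equation}\label{eq:gibbs}
\text{the negative part of $\log(\nu/\mu)$ is $\nu$-integrable, and}\quad \KL(\nu|\mu)\ge 0 .
\end{equation}

\subsection{The iterates}

Given step sizes $\gamma_n\in(0,1]$, entropic mirror descent on $\KL(\cdot|\pi)$ is the iteration
\begin{equation}\label{eq:md}
\mu_{n}\propto\mu_{n-1}^{1-\gamma_{n}}\,\pi^{\gamma_{n}},\qquad n\ge1,
\end{equation}
where a step of size $1$ returns $\pi$. For \eqref{eq:md} to make sense we take $\mu_0$ and $\pi$ not mutually singular, which is automatic if $\KL(\pi|\mu_0)<\infty$. The $n$-th step multiplies the exponent of $\mu_0$ by $1-\gamma_n$, and the exponents of $\mu_0$ and $\pi$ always sum to one. Hence the iterates form a tempering sequence:
\begin{equation}\label{eq:temp}
\mu_n=\frac{\mu_0^{1-\lambda_n}\pi^{\lambda_n}}{Z_n},\qquad 1-\lambda_n=\prod_{k=1}^n(1-\gamma_k),\qquad \lambda_0=0 .
\end{equation}
The normalizing constant $Z_n>0$ is finite because the numerator is at most $\mu_0+\pi$.

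\subsection{The convergence rate}

\begin{proposition}\label{prop:rate}
Let $\mu_0,\pi\in\cP(\R^d)$ and $\gamma_k\in(0,1]$ for all $k$. For every $n\ge1$, the iterates \eqref{eq:md} satisfy
\begin{equation}\label{eq:rate}
\KL(\mu_n|\pi)\le\frac{C_n}{\gamma_1}\KL(\pi|\mu_0),\qquad
C_n^{-1}=\sum_{k=1}^n\frac{\gamma_k}{\gamma_1}\prod_{i=1}^k\frac1{1-\gamma_i},
\end{equation}
where $C_n$ and the bound are read as $0$ if $\gamma_k=1$ for some $k\le n$. Moreover,
\begin{equation}\label{eq:const}
C_n=\gamma_1\,\frac{1-\lambda_n}{\lambda_n}\le\prod_{k=1}^n(1-\gamma_k).
\end{equation}
In particular $\KL(\mu_n|\pi)\le\gamma_1^{-1}\prod_{k=1}^n(1-\gamma_k)\KL(\pi|\mu_0)$, and $C_n\to0$ if $\sum_k\gamma_k=\infty$.
\end{proposition}

This is \citet[Proposition~1]{chopin2024}, with the closed form of $C_n$ added. We prove it in Appendix~\ref{app:rate}, using only \eqref{eq:gibbs} and \eqref{eq:temp}.

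\begin{remark}\label{rem:statement}
The constant in \eqref{eq:rate} is the one derived in Appendix~A.2 of \citet{chopin2024}. Three statements in the arXiv text of that paper differ from the formulation above.
\begin{itemize}
\item[(a)] Their Eq.~(8) prints $\gamma_k/\gamma_1$ inside the product over $i$.
\item[(b)] The limit $C_n\to0$ is stated without a condition on $\sum_k\gamma_k$.
\item[(c)] For nonincreasing steps, their Appendix~A.1 replaces $C_n^{-1}$ by $\sum_{k=1}^n(1-\gamma_k)^{-k}$. This agrees with \eqref{eq:rate} when the steps are constant.
\end{itemize}
Taken literally, each of these fails in general (Section~\ref{sec:example}), so nothing is lost in our formulation.
\end{remark}

\section{An identity along the tempering sequence}\label{sec:identity}

Suppose that $\lambda_n<1$ and $\KL(\pi|\mu_0)<\infty$. Integrating the logarithm of \eqref{eq:temp} against $\mu_n$ and against $\pi$ gives two expressions for $-\log Z_n$:
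\begin{equation}\label{eq:identity}
\boxed{\;\lambda_n\KL(\mu_n|\pi)+(1-\lambda_n)\KL(\mu_n|\mu_0)\;=\;-\log Z_n\;=\;(1-\lambda_n)\KL(\pi|\mu_0)-\KL(\pi|\mu_n).\;}
\end{equation}
Dropping $\KL(\mu_n|\mu_0)$ and $\KL(\pi|\mu_n)$ leaves $\lambda_n\KL(\mu_n|\pi)\le(1-\lambda_n)\KL(\pi|\mu_0)$, which is \eqref{eq:rate}. This is the entire argument. The rest of this section is not needed for Proposition~\ref{prop:rate}.

\begin{remark}
The decrease of the objective, which the original proof uses as a step, is here a by-product. Let $\gamma_n<1$ and $\KL(\mu_{n-1}|\pi)<\infty$. We may view $\mu_n$ as one step of size $1-\gamma_n$ from $\pi$ towards $\mu_{n-1}$, and \eqref{eq:identity} then reads
\[
\KL(\mu_{n-1}|\pi)-\KL(\mu_n|\pi)=\frac{\KL(\mu_{n-1}|\mu_n)+(1-\gamma_n)\KL(\mu_n|\mu_{n-1})}{\gamma_n}.
\]
This implies the descent inequality \citep[Eq.~(14)]{chopin2024} used to motivate adaptive tempering.
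\end{remark}

\subsection{Optimality of the constant}

The two terms dropped from \eqref{eq:identity} can be negligible at the same time, so the constant cannot be improved for any schedule.

\begin{proposition}\label{prop:sharp}
Fix $n\ge1$ and $\gamma_1,\dots,\gamma_n\in(0,1)$. Then
\[
\sup\frac{\KL(\mu_n|\pi)}{\KL(\pi|\mu_0)}=\frac{C_n}{\gamma_1},
\]
where the supremum is over Lebesgue densities $\mu_0,\pi$ on $\R^d$ with $0<\KL(\pi|\mu_0)<\infty$.
\end{proposition}

The proof, in Appendix~\ref{app:sharp}, uses densities that are constant on each of two cubes.

\subsection{A Gaussian example}\label{sec:example}

Let $\mu_0=\mathcal N(0,\Id)$ and $\pi=\mathcal N(m,\Id)$ with $m\neq0$. Then $\mu_n=\mathcal N(\lambda_nm,\Id)$, and both sides of \eqref{eq:identity} equal $\lambda_n(1-\lambda_n)\|m\|^2/2$. The ratio $\KL(\mu_n|\pi)/\KL(\pi|\mu_0)$ is exactly $(1-\lambda_n)^2$, which lets us test the variants in Remark~\ref{rem:statement}.

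For (a), take $\gamma_1=1/10$ and $\gamma_2=1/2$. At $n=2$ the ratio is $0.2025$, while the formula as printed would bound it by $3/17<0.18$.

For (b) and (c), take $\gamma_k=2^{-k-1}$. Then $1-\lambda_n\ge1-\sum_k\gamma_k=1/2$, so the ratio is at least $1/4$ for all $n$. Variant (b) would make it tend to zero, and variant (c) would bound it by $4/n$. The derivation of (c) treats $s\mapsto s^{-1}(1-s)^{-n}$ as increasing, which holds only for $s\ge1/(n+1)$.

\section{Related work}\label{sec:related}

\textbf{Geometric mixtures as barycenters.} The left equality in \eqref{eq:identity} is classical. It is part of the variational description of the R\'enyi divergence: the geometric mixture minimizes $\nu\mapsto\lambda_n\KL(\nu|\pi)+(1-\lambda_n)\KL(\nu|\mu_0)$, with minimum $-\log Z_n$. See \citet{shayevitz2010} and \citet[Theorem~30]{vanerven2014}. The minimizing property also appears in \citet{grosse2013}, and \citet[Section~5]{chopin2024} relate it to the first step of mirror descent. In this language, \eqref{eq:identity} compares the minimizer with the competitor $\nu=\pi$, and it can be viewed as an instance of the three-point identity of \citet{chen1993}. We therefore claim no novelty for the identity itself. Our proof checks it directly and does not invoke any of these results.

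\textbf{Contraction of the forward KL.} The right equality in \eqref{eq:identity} is the computation behind the contraction of $\KL(\pi|\mu_n)$, from which \citet[Lemma~2]{korba2022} obtain a rate in total variation; see also \citet{cherradi2026}. That argument discards $-\log Z_n\ge0$ and keeps $\KL(\pi|\mu_n)$. We do the opposite, because $-\log Z_n$ controls the reverse KL. The resulting bound $-\log Z_n\le(1-\lambda_n)\KL(\pi|\mu_0)$ is also used by \citet[Appendix~B]{chehab2025} for tempered Langevin dynamics.

\textbf{Fisher--Rao dynamics.} Working from the closed form \eqref{eq:temp} is standard in continuous time, where the Fisher--Rao flow of the KL is $\rho_t\propto\mu_0^{e^{-t}}\pi^{1-e^{-t}}$. \citet{domingo2023} and \citet[Theorem~4.1]{chen2023} derive rates from it under conditions on $\mu_0/\pi$. Under their assumptions, the former obtain the faster asymptotic order $e^{-2t}$ for a fixed pair $(\mu_0,\pi)$. Without such conditions, \eqref{eq:identity} gives $\KL(\rho_t|\pi)\le\KL(\pi|\mu_0)/(e^t-1)$. In discrete time, \citet[Section~2.5.2]{crucinio2026} point out that a geometric mixture is one step of entropic mirror descent, which is close to our reduction to a single mixture. They then apply the proposition of \citet{chopin2024} rather than reprove it.

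\textbf{General objectives.} Although their proposition is stated for the KL, the argument of \citet{chopin2024} is written for any relatively smooth and strongly convex objective, as in \citet{lu2018} and \citet{aubin2022}. Our argument depends on \eqref{eq:temp} and does not address other objectives.

\section{Conclusions}

The convergence rate of entropic mirror descent on the KL depends on the step sizes only through the current temperature $\lambda_n$. It follows from two evaluations of one normalizing constant, with no regularity assumption on $\mu_0$ or $\pi$. The same computation gives the exact gap in the bound, and the constant $(1-\lambda_n)/\lambda_n$ is the best possible.

\begin{thebibliography}{99}

\bibitem[Aubin-Frankowski et~al.(2022)]{aubin2022}
Aubin-Frankowski, P.-C., Korba, A., and L\'eger, F. (2022).
Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM.
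\emph{Advances in Neural Information Processing Systems}, 35:17263--17275.

\bibitem[Chehab et~al.(2025)]{chehab2025}
Chehab, O., Korba, A., Stromme, A., and Vacher, A. (2025).
Provable convergence and limitations of geometric tempering for Langevin dynamics.
\emph{International Conference on Learning Representations}. arXiv:2410.09697.

\bibitem[Chen and Teboulle(1993)]{chen1993}
Chen, G. and Teboulle, M. (1993).
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543.

\bibitem[Chen et~al.(2023)]{chen2023}
Chen, Y., Huang, D.~Z., Huang, J., Reich, S., and Stuart, A.~M. (2023).
Sampling via gradient flows in the space of probability measures. arXiv:2310.03597.

\bibitem[Cherradi et~al.(2026)]{cherradi2026}
Cherradi, A., Janati, Y., Durmus, A., Le~Corff, S., Petetin, Y., and Stoehr, J. (2026).
Entropic mirror Monte Carlo. arXiv:2602.03165.

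\bibitem[Chopin et~al.(2024)]{chopin2024}
Chopin, N., Crucinio, F.~R., and Korba, A. (2024).
A connection between tempering and entropic mirror descent.
\emph{International Conference on Machine Learning}. arXiv:2310.11914 (whose numbering we follow).

\bibitem[Crucinio and Pathiraja(2026)]{crucinio2026}
Crucinio, F.~R. and Pathiraja, S. (2026).
Properties and limitations of geometric tempering for gradient flow dynamics. arXiv:2604.20301.

\bibitem[Del~Moral et~al.(2006)]{delmoral2006}
Del~Moral, P., Doucet, A., and Jasra, A. (2006).
Sequential Monte Carlo samplers.
\emph{Journal of the Royal Statistical Society Series B}, 68(3):411--436.

\bibitem[Domingo-Enrich and Pooladian(2023)]{domingo2023}
Domingo-Enrich, C. and Pooladian, A.-A. (2023).
An explicit expansion of the Kullback--Leibler divergence along its Fisher--Rao gradient flow. arXiv:2302.12229.

\bibitem[Grosse et~al.(2013)]{grosse2013}
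Grosse, R.~B., Maddison, C.~J., and Salakhutdinov, R.~R. (2013).
Annealing between distributions by averaging moments.
\emph{Advances in Neural Information Processing Systems}, 26.

\bibitem[Korba and Portier(2022)]{korba2022}
Korba, A. and Portier, F. (2022).
Adaptive importance sampling meets mirror descent: a bias-variance tradeoff.
\emph{International Conference on Artificial Intelligence and Statistics}, 11503--11527.

\bibitem[Lu et~al.(2018)]{lu2018}
Lu, H., Freund, R.~M., and Nesterov, Y. (2018).
Relatively smooth convex optimization by first-order methods, and applications.
\emph{SIAM Journal on Optimization}, 28(1):333--354.

\bibitem[Neal(2001)]{neal2001}
Neal, R.~M. (2001).
Annealed importance sampling. \emph{Statistics and Computing}, 11:125--139.

\bibitem[Shayevitz(2010)]{shayevitz2010}
Shayevitz, O. (2010).
A note on a characterization of R\'enyi measures and its relation to composite hypothesis testing. arXiv:1012.4401.

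\bibitem[van Erven and Harremo\"es(2014)]{vanerven2014}
van Erven, T. and Harremo\"es, P. (2014).
R\'enyi divergence and Kullback--Leibler divergence.
\emph{IEEE Transactions on Information Theory}, 60(7):3797--3820.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

If $\gamma_k=1$ for some $k\le n$, then $\lambda_n=1$, $\mu_n=\pi$ and there is nothing to prove. So let $\lambda=\lambda_n\in(0,1)$.

\textbf{The constant.} Since $1-\lambda_k=(1-\gamma_k)(1-\lambda_{k-1})$,
\[
\frac{\gamma_1}{C_n}=\sum_{k=1}^n\frac{\gamma_k}{1-\lambda_k}
=\sum_{k=1}^n\left(\frac1{1-\lambda_k}-\frac1{1-\lambda_{k-1}}\right)=\frac{\lambda}{1-\lambda}.
\]
As $\lambda\ge\lambda_1=\gamma_1$, this proves \eqref{eq:const}, and hence $C_n\le\exp(-\sum_{k\le n}\gamma_k)$.

\textbf{The bound.} We may assume $\KL(\pi|\mu_0)<\infty$. Then $\pi\ll\mu_0$, so both $\pi$ and $\mu_n$ are carried by the set $\{\mu_0>0,\ \pi>0\}$. On this set, the logarithm of \eqref{eq:temp} can be written in two ways:
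\[
-\log Z_n=\lambda\log\frac{\mu_n}{\pi}+(1-\lambda)\log\frac{\mu_n}{\mu_0},
\qquad\qquad
\log\frac{\pi}{\mu_n}-\log Z_n=(1-\lambda)\log\frac{\pi}{\mu_0}.
\]
Integrate the first against $\mu_n$ and the second against $\pi$. By \eqref{eq:gibbs} every term has an integrable negative part, so we may integrate term by term, and we obtain \eqref{eq:identity}. Since $\KL(\mu_n|\mu_0)\ge0$ and $\KL(\pi|\mu_n)\ge0$,
\[
\lambda\KL(\mu_n|\pi)\le-\log Z_n\le(1-\lambda)\KL(\pi|\mu_0).
\]
Dividing by $\lambda$ gives \eqref{eq:rate}. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Write $\lambda=\lambda_n$. By Proposition~\ref{prop:rate}, the supremum is at most $C_n/\gamma_1=(1-\lambda)/\lambda$. Conversely, fix $0<a<(1-\lambda)/\lambda$ and two disjoint unit cubes $A,B\subset\R^d$. Set
\[
\mu_0\propto\mathbf 1_A+e^{-t}\mathbf 1_B,\qquad \pi\propto e^{-at}\mathbf 1_A+\mathbf 1_B,
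\]
and let $t\to\infty$. Then $\pi(B)\to1$. Also $\mu_n(A)\to1$, because $\mu_n(B)/\mu_n(A)=e^{-(1-\lambda-\lambda a)t}\to0$.

The normalizing constants of $\mu_0$ and $\pi$ lie in $[1,2]$, and the entropy of a two-point distribution lies in $[0,\log2]$. Therefore
\[
\KL(\mu_n|\pi)=at\,\mu_n(A)+\mathcal O(1),\qquad \KL(\pi|\mu_0)=t\,\pi(B)+\mathcal O(1).
\]
The ratio tends to $a$, which can be taken arbitrarily close to $(1-\lambda)/\lambda$. \qed

\end{document}
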